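# Binary Classifier Calibration: The Minimax Cost to the ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing is meant to calibrate a classifier without harming its discrimination. Known guarantees for discrimination control an average such as the AUC, hold only on the calibration sample, or stop at the sampling error $N^{-1/2}$, where $N$ is the number of calibration instances. A user who operates at one threshold needs a guarantee for that point of the population ROC curve.

In this paper we determine, up to logarithmic factors and with no assumption on the distribution, how much the ROC curve must drop at its worst point when the expected calibration error is required to be at most $\varepsilon$. The answer is $N^{-2}\varepsilon^{-4}+N^{-1}\varepsilon^{-1}$ for deterministic calibration maps and $N^{-2}\varepsilon^{-4}+N^{-4/3}\varepsilon^{-2}+N^{-1}$ for randomized ones. In particular, a calibration error of about $N^{-1/6}$ is compatible with preserving the entire curve to within $O(\log N/N)$, and this requires randomization. We introduce two polynomial-time methods that attain these rates.

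## 1 Introduction

The scores of a binary classifier are used in two ways. They are read as probabilities, which requires calibration: among the instances scored $p$, a fraction of about $p$ should be positive. They are also thresholded to decide whom to treat or solicit, which requires discrimination. Post-processing methods such as Platt scaling [4], histogram binning [2] and isotonic regression [3] aim to supply the first property while keeping the second.

Naeini, Cooper and Hauskrecht [1] set out to justify this practice. For histogram binning with $B$ bins, they bounded the expected calibration error (ECE) by $O(\sqrt{B/N})$ and the large-sample loss of AUC by $O(1/B)$. Their analysis leaves open how small the two errors can be together on a finite sample. Moreover, the AUC is an average over thresholds, so a gain at one threshold can hide a loss at another.

The objective of this paper is to find the cost of calibration when every threshold must be protected. We show that, up to logarithmic factors, the smallest uniform loss of the ROC curve compatible with $ECE\le\varepsilon$ is

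$$
\frac1{N^2\varepsilon^4}+\frac1{N\varepsilon}\quad\text{(deterministic maps)},\qquad
\frac1{N^2\varepsilon^4}+\frac1{N^{4/3}\varepsilon^2}+\frac1N\quad\text{(randomized maps)}.
$$

Thus the ROC curve can be preserved far more accurately than it can be estimated. Randomization gives a polynomial improvement exactly when $\varepsilon$ lies polynomially between $N^{-1/3}$ and $1$.

Existing results fall into two groups. The first concerns calibration alone. Finite-sample guarantees for binning appear in [5, 6], and Gupta, Podkopaev and Ramdas [7] showed that injective maps cannot be calibrated in a distribution-free way.

The second group concerns what calibration preserves. Isotonic regression yields the convex hull of the *empirical* ROC curve [8, 9]. Gopalan, Stavropoulos, Talwar and Tankala [10] proved that isotonic regression and uniform-mass binning compete with monotone post-processings under all bounded proper losses. These are the closest earlier results. To our knowledge, the population guarantees they yield do not go below $N^{-1/2}$. Faster rates are known for a single smooth loss. Sun, Song and Hero [11] obtain a squared-error risk of about $N^{-2/3}$ under a monotonicity assumption. Hu, Tian and Yang [12] show that $\varepsilon^{-3}$ online rounds are necessary and sufficient for ECE $\varepsilon$ with excess squared loss $\varepsilon^2$. That point corresponds to the place where our two rates separate. Randomization is known to be unnecessary for multicalibration [13] and helpful for calibrated multiaccuracy [14]. Our separation involves only one score and no groups.

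Section 2 defines the measures. Section 3 states the theorems, and Section 4 describes the two methods. Section 5 compares them with existing methods, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2 Notations and Assumptions

Let $Y\in[0,1]$ be the score of a fixed classifier and $Z\in\{0,1\}$ the true class. Their joint distribution $P$ is arbitrary.

A *calibration map* $g$ assigns to each score a distribution on $[0,1]$. The calibrated output $V$ is drawn from $g(Y)$, independently for each instance. The map is *deterministic* if $V$ is a function of $Y$. A *calibrator* builds a map from $N$ independent draws from $P$, and may toss coins while doing so. We use the following notation.

- $L=\log N$, and $N$ exceeds a sufficiently large absolute constant.
- $x\lesssim x'$ means $x\le Cx'$, where $C$ denotes an absolute constant that may change from line to line. The symbols $\xi,\xi_0,\xi_1,\dots$ denote small positive absolute constants.
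- $p(y)=\mathbb P(Z=1\mid Y=y)$, and $\pi=\mathbb P(Z=1)$ is the prevalence.
- $\mu(f)=\mathbb E f(Y)$ and $\nu(f)=\mathbb E Zf(Y)$. Sets are identified with their indicators.
- $\theta_I=\nu(I)/\mu(I)$ is the fraction of positives in an interval $I$.
- A hat marks the empirical version of a quantity.
- Scores and bins are listed from highest to lowest. A *top segment* of $I$ consists of its points above some threshold, with or without the threshold itself.

### 2.1 Calibration and Discrimination Measures

We measure calibration by

$$ECE=\mathbb E\,\big|\,\mathbb E[Z\mid V]-V\,\big| .$$

This dominates the population ECE for every choice of evaluation bins, including the ten bins of [1].

Let $U$ be the quantile rank of $V$, with ties broken at random, so that $U$ is uniform on $[0,1]$. The *gain curve* $G_V(u)=\mathbb P(Z=1,\ U>1-u)$ is the mass of positives in the top fraction $u$ of the ranking. Define $G_Y$ in the same way. The ROC curve of $V$ consists of the points

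$$\Big(\frac{u-G_V(u)}{1-\pi},\ \frac{G_V(u)}{\pi}\Big),\qquad 0\le u\le1 .$$

**Definition.** $ROC\_Loss=\max_{u}\,\big(G_Y(u)-G_V(u)\big)$.

This quantity is nonnegative. Suppose it is at most $\Delta$. Then every operating point of the original classifier is matched by one of the calibrated classifier that flags the same fraction of instances, loses at most $\Delta/\pi$ in true positive rate, and adds at most $\Delta/(1-\pi)$ to the false positive rate. The measure used in [1] is the corresponding average:

$$AUC\_Loss=\frac1{\pi(1-\pi)}\int_0^1\big(G_Y(u)-G_V(u)\big)\,du .$$

Let $\Delta_{\rm rand}(N,\varepsilon)$ be the infimum of $\sup_P\mathbb E\,ROC\_Loss$ over all calibrators with $\sup_P\mathbb E\,ECE\le\varepsilon$. Let $\Delta_{\rm det}(N,\varepsilon)$ be the same infimum over calibrators that return deterministic maps.

## 3 Calibration Theorems

We state three theorems and then combine them. The first concerns the deterministic method of Section 4.1.

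**Theorem 3.1.** *Let $1\le B\le N/L$ be an integer and $\kappa=\sqrt{BL/N}$. For every $P$, with probability at least $1-N^{-2}$, tie-penalized binning satisfies*

$$ECE\lesssim\kappa L,\qquad ROC\_Loss\lesssim \frac1{B^2}+\frac{\kappa L}{B}.$$

*Proof.* See Appendix A.1. ∎

The second theorem concerns the randomized method of Section 4.2.

**Theorem 3.2.** *Let $L/N\le\delta\le N^{-2/3}$. For every $P$, with probability at least $1-1/N$, graded exchange satisfies*

$$ROC\_Loss\lesssim\delta,\qquad ECE\lesssim \frac{L^2}{N^{2/3}\sqrt\delta}.$$

*Proof.* See Appendix A.2. ∎

The third theorem applies to every calibrator.

**Theorem 3.3.** *Suppose a calibrator has $\mathbb E\,ECE\le\varepsilon\le1/4$ for every $P$. Let $\Delta$ be the supremum of its expected $ROC\_Loss$ over distributions with $\pi\in[1/8,7/8]$.*

*(a) If $N^{-1/2}\le\varepsilon\le\xi_0N^{-1/3}$, then $\Delta\gtrsim N^{-2}\varepsilon^{-4}$. The same bound holds for $AUC\_Loss$.*

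*(b) If $\xi_0N^{-1/3}\le\varepsilon\le N^{-1/6}/L$, then $\Delta\gtrsim L^{-1/6}N^{-4/3}\varepsilon^{-2}$.*

*(c) In all cases, $\Delta\ge1/(200N)$.*

*(d) If the maps are deterministic and $N^{-1/2}\le\varepsilon\le L^{-2}$, then $\Delta\gtrsim 1/(N\varepsilon L)$.*

*Proof.* See Appendix A.3. ∎

Together these give the main result.

**Theorem 3.4.** *For $L^2N^{-1/2}\le\varepsilon\le1/4$, up to factors of $O(L^6)$,*

$$
\Delta_{\rm det}(N,\varepsilon)\approx\frac1{N^2\varepsilon^4}+\frac1{N\varepsilon},\qquad
\Delta_{\rm rand}(N,\varepsilon)\approx\frac1{N^2\varepsilon^4}+\frac1{N^{4/3}\varepsilon^2}+\frac1N .
$$

*Proof.* Both errors are at most $1$, so the failure events of Theorems 3.1 and 3.2 add at most $1/N$ to each expectation.

Theorem 3.1 with $B=\lfloor\xi N\varepsilon^2/L^3\rfloor$ gives

$$\Delta_{\rm rand}\le\Delta_{\rm det}\lesssim L^6N^{-2}\varepsilon^{-4}+L^3/(N\varepsilon).$$

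If $\varepsilon\le CL^2N^{-1/3}$, the last term is $O(L^5N^{-4/3}\varepsilon^{-2})$, which proves the randomized upper bound. For larger $\varepsilon$, apply Theorem 3.2 with $\delta$ equal to the maximum of $L/N$ and a large constant times $L^4N^{-4/3}\varepsilon^{-2}$.

For the lower bounds, first let $\varepsilon\le\xi_0N^{-1/3}$. Then $N^{-2}\varepsilon^{-4}$ dominates both formulas, and part (a) of Theorem 3.3 applies. For larger $\varepsilon$, that term is dominated by the second term of each formula, and parts (b) and (d) apply in their ranges. Beyond those ranges the respective formulas are $O(L^2/N)$, and part (c) applies. ∎

Solving for $N$ and ignoring logarithms, errors $(\varepsilon,\Delta)$ require $\varepsilon^{-2}\Delta^{-1/2}+\varepsilon^{-1}\Delta^{-1}$ instances for deterministic maps. For randomized maps they require $\varepsilon^{-2}\Delta^{-1/2}+\varepsilon^{-3/2}\Delta^{-3/4}+\Delta^{-1}$.

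## 4 Calibration Methods

### 4.1 Tie-Penalized Binning

Consider partitions of the sorted sample into consecutive bins that do not separate equal scores. Extend the bins to intervals covering $[0,1]$. For a partition $\mathcal P$, let $\hat G_{\mathcal P}$ be the empirical gain curve of the bins in their original order. It is a polygon with one side per bin.

1. Choose $\mathcal P=(I_1,I_2,\dots)$ to maximize
$$\int_0^1\hat G_{\mathcal P}(u)\,du-\frac\kappa2\sum_i\hat\mu(I_i)^2 .$$
This is essentially the empirical AUC with a penalty for tied pairs. The objective is additive over bins, so dynamic programming maximizes it in time $O(N^2)$.

2. Let $\underline\theta_i=\min_{j\le i}\hat\theta_{I_j}$ and $u_i=\sum_{j<i}\hat\mu(I_j)$. Merge consecutive bins that have empirical mass at most $1/B$ and agree in both $\lfloor B\underline\theta_i\rfloor$ and $\lfloor Bu_i\rfloor$.

3. Give each final bin $I$ the $\hat\mu$-weighted average of the $\underline\theta_i$ of its constituents. These values are nonincreasing. Move them by at most $1/N$ to obtain strictly decreasing outputs $v_I\in(0,1)$.

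### 4.2 Graded Exchange

The second method starts from the bins above and only decides how to break ties within each of them. Breaking ties by the original score can destroy calibration, because $p$ may oscillate within a bin. But if it does, the data weakly reveal where. Exchanging a poor region near the top for a good region near the bottom then lifts the gain curve between them, and this surplus can pay for pooling.

The difficulty is that the curve may dip while an exchange is in progress, before any surplus exists. We therefore make $O(L)$ nested exchanges. The outermost moves a fraction of about $1/N$ of its regions, and each later one moves twice the fraction of its predecessor. The surplus from each exchange covers the risk of the next. Spending an accumulated surplus in this way is reminiscent of conservative bandits [17]. The analysis also uses a quadratic statistic of the kind used to test calibration [15], and Step 3 below is a CUSUM scan [16].

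Break ties among scores by attaching an independent uniform variable to each score, including future ones. This leaves $G_Y$ unchanged. The method uses only the order of the scores, so we may treat $Y$ as atomless.

Split the sample into three equal parts. Their empirical quantities carry a hat, a tilde and a bar, respectively. Run tie-penalized binning on the first part with $B=\lfloor N^{1/3}/L\rfloor$, and call the resulting bins *blocks*. For a block $I$, define

$$
s(f)=\nu(f)-\hat\theta_I\,\mu(f),\qquad
\gamma=\gamma_I=A\Big(L^2N^{-2/3}+\sqrt{L\hat\mu(I)/N}\Big),
$$

and let $h=N\delta^2/L$ and $\ell=\lceil\log_2N\rceil+2$. Here $A$, and $A_1,A_2$ below, are large absolute constants.

For each block we build an ordered list of *slots*, which are nonnegative functions on $I$ that sum to one. A score $y$ is sent to slot $f$ with probability $f(y)$.

1. **Cells.** Scan $I$ from the top. Close the current cell $c$ at the first sample point where $\hat\mu(c)\ge h$ or $|\hat s(c)|\ge A_1\delta$. Any remainder forms the last cell. A *run* is a union of consecutive cells.

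2. **Weights.** On each cell $c$, let $\varphi=\frac12+\tilde s(c)/(A_2\delta)$, truncated to $[0,1]$.

3. **Head and tail.** Scan the cells from the top, adding $-\bar s((1-\varphi)1_c)$ to the total of the current run. Discard the run if its total becomes negative, and accept it if its total reaches $6\gamma$. In either case start a new run. Stop after accepting $\ell$ runs $R_1^-,\dots,R_\ell^-$, or at the end of the block. The scanned cells form the *head* $\mathcal H$.

   Do the same from the bottom with the increments $\bar s(\varphi1_c)$, obtaining runs $R_1^+,\dots,R_\ell^+$ and the *tail* $\mathcal T$. If $\mathcal H$ and $\mathcal T$ overlap, use the cells as slots, in their original order, and skip Steps 4 and 5.

4. **Exchanges.** Let $q_i^-=(1-\varphi)1_{R_i^-}$, $q_i^+=\varphi1_{R_i^+}$ and $\lambda_i=2^{i-\ell}$. Define $\alpha_i^\pm>0$ by
$$\alpha_i^-\bar\mu(q_i^-)=\alpha_i^+\bar\mu(q_i^+),\qquad\max(\alpha_i^-,\alpha_i^+)=\lambda_i .$$
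This is possible because $\bar\mu(q_i^\pm)\ge|\bar s(q_i^\pm)|>0$. At the position of a cell $c\subset R_i^\pm$, place the slot
$$f_c=1_c-\alpha_i^\pm q_i^\pm1_c+\frac{\bar\mu(q_i^\pm1_c)}{\bar\mu(q_i^\pm)}\,\alpha_i^\mp q_i^\mp .$$
Every other cell of the head or tail is its own slot.

5. **Pooling.** Let $T_k$ be the union of the first $k$ cells. Write $\mathcal H=T_{k_0}$ and $\mathcal T=I\setminus T_{k_1}$. For $k_0\le k\le k_1$, define the level of $k$ as $\lfloor\hat s(T_k)/\gamma\rfloor$. Keep $k$ if its level strictly exceeds all earlier levels in this range, or all later ones. In particular, $k_0$ and $k_1$ are kept. The cells between consecutive kept indices form one slot.

Finally, give the slots of $I$ distinct outputs within $1/N$ of $v_I$, so that the outputs decrease along the concatenated list of all blocks.

## 5 Comparison with Existing Methods

We report no experiments, and compare worst-case guarantees instead. The table gives $ROC\_Loss$ up to logarithmic factors.

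| ECE | Deterministic optimum | Randomized optimum |
|---|---|---|
| $N^{-2/5}$ | $N^{-2/5}$ | $N^{-2/5}$ |
| $N^{-1/3}$ | $N^{-2/3}$ | $N^{-2/3}$ |
| $N^{-1/4}$ | $N^{-3/4}$ | $N^{-5/6}$ |
| $N^{-1/6}$ | $N^{-5/6}$ | $N^{-1}$ |

Several standard methods cannot reach the last three rows, however they are tuned. Call a calibrator *direction-blind* if reflecting its input scores by $y\mapsto1-y$ reflects the map it returns, in distribution. Examples are histogram binning with a symmetric rule for the cut points, the kernel method of [1], and Platt scaling with an unconstrained slope.

**Proposition 5.1.** *Every direction-blind calibrator has $\sup_P\mathbb E\,ROC\_Loss\gtrsim N^{-1/2}$.*

*Proof.* Let $Y$ be uniform, and let $X=\mathbb P(Y>\frac12,\,U>\frac12)\in[0,\frac12]$ for the returned map. If $p\equiv\frac12$, symmetry gives $\mathbb EX=\frac14$.

Now let $p(y)=\frac12+r\,\mathrm{sign}(y-\frac12)$ with $r=\xi N^{-1/2}$. By Pinsker's inequality, the law of the sample moves by at most $\frac18$ in total variation, so $\mathbb EX\le\frac5{16}$. The loss at $u=\frac12$ equals $2r(\frac12-X)$, whose mean is at least $3r/8$. ∎

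## 6 Conclusion

We determined the distribution-free trade-off between calibration error and preservation of the whole ROC curve, for both deterministic and randomized maps. Calibration must cost some discrimination, but the cost can be as small as the mass of $O(\log N)$ calibration instances, at all thresholds simultaneously.

Several questions remain. Our bounds match only up to logarithmic factors, and the constants in graded exchange have not been tuned for practical sample sizes. For $\varepsilon\gg N^{-1/3}$, our lower bounds concern the curve and not the area under it. We have also not treated multi-class problems.

## 7 Appendix A

We use Bernstein's and Pinsker's inequalities, together with the relative Vapnik–Chervonenkis inequalities [20, Theorem 5.1]. The latter imply that, with probability at least $1-N^{-2}$, every interval $J$ satisfies

$$
|\hat\mu(J)-\mu(J)|+|\hat\nu(J)-\nu(J)|\lesssim\rho(J):=\sqrt{L\hat\mu(J)/N}+L/N. \tag{1}
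$$

### A.1 Deterministic Bound Proof

Assume (1). For a bin $I$ and a top segment $J$, let

$$d(J)=\nu(J)-\theta_I\mu(J),\qquad m=\min\{\hat\mu(J),\hat\mu(I\setminus J)\}.$$

The final outputs are strictly decreasing, so $G_V$ interpolates $G_Y$ linearly between bin boundaries. Hence $ROC\_Loss$ is the supremum of $d(J)$ over final bins and their top segments.

We first show that

$$
|d(J)-\hat d(J)|\lesssim\sqrt{Lm/N}+L/N. \tag{2}
$$

Both $d$ and $\hat d$ change sign when $J$ is replaced by $I\setminus J$, so we may assume $m=\hat\mu(J)$. We have

$$d(J)-\hat d(J)=(\nu-\hat\nu)(J)-\theta_I(\mu-\hat\mu)(J)-(\theta_I-\hat\theta_I)\hat\mu(J).$$

By (1), $\hat\mu(I)|\theta_I-\hat\theta_I|\lesssim\rho(I)$. Also $\rho(I)\hat\mu(J)/\hat\mu(I)\le\rho(J)$. So all three terms are $O(\rho(J))$, which proves (2).

**Lemma A.1.** *The partition chosen in Step 1 has two properties.*

*(i) $\hat d(J)\le-\kappa m$ for every top segment $J$ of a bin.*

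*(ii) $\hat\theta_{I_j}\le\hat\theta_{I_i}+6\kappa L$ whenever $i<j$.*

*Proof.* Splitting $I$ at $J$ changes the objective by

$$\tfrac12\hat\mu(I)\hat d(J)+\kappa\hat\mu(J)\hat\mu(I\setminus J).$$

This cannot be positive, which gives (i).

For (ii), define

$$F(x)=\hat G_{\mathcal P}(u_i+x)-\hat G_{\mathcal P}(u_i),\qquad\psi(x)=\tfrac12xF(x)-\int_0^xF .$$

Let $\chi(x)$ be $x^2$ minus the sum of the squared lengths of the pieces into which the bins cut $[u_i,u_i+x]$. If $u_i+x$ is a bin boundary, merging those pieces changes the objective by $\psi(x)-\kappa\chi(x)/2$, so this quantity is at most zero. Both $\psi$ and $\chi$ are affine between consecutive boundaries. Therefore $\psi(x)\le\kappa\chi(x)/2\le\kappa x^2/2$ for all $x$.

Now put $\Phi(x)=2x^{-2}\int_0^xF$. Then

$$\Phi'(x)=\frac{4\psi(x)}{x^3}\le\frac{2\kappa}x,\qquad \frac{F(x)}x=\Phi(x)+\frac{2\psi(x)}{x^2}\le\Phi(x)+\kappa .$$

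On the first piece, which has length at least $1/N$, we have $\Phi=\hat\theta_{I_i}$. It follows that the empirical fraction of positives in $I_i\cup\dots\cup I_j$ is at most $\hat\theta_{I_i}+3\kappa L$.

Reversing the order and complementing the labels changes the objective only by a constant. So the same fraction is also at least $\hat\theta_{I_j}-3\kappa L$. This proves (ii). ∎

**Calibration.** A boundary survives Step 2 only if it touches a bin of mass above $1/B$, or if one of the two monotone integer sequences changes there. So there are at most $5B$ final bins.

By (ii), $0\le\hat\theta_{I_i}-\underline\theta_i\le6\kappa L$. Hence

$$
|\hat\theta_I-v_I|\le6\kappa L+1/N \tag{3}
$$

for every final bin. By (1) and Cauchy–Schwarz,

$$ECE=\sum_I|\nu(I)-v_I\mu(I)|\lesssim\sum_I\rho(I)+\kappa L\lesssim\kappa L .$$

**Discrimination.** For a bin that was not merged, (i) and (2) give

$$d(J)\le-\kappa m+C\sqrt{Lm/N}+CL/N\lesssim L/(N\kappa)=\kappa/B .$$

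A merged bin has empirical mass at most $2/B$. By (i), the empirical gain curve of $Y$ lies below $\hat G_{\mathcal P}$. Within the merged bin, the slopes of $\hat G_{\mathcal P}$ differ by at most $1/B+6\kappa L$. Hence $\hat d(J)\le(2/B)(1/B+6\kappa L)$, and (2) adds $O(\kappa/B)$. This proves Theorem 3.1. ∎

### A.2 Randomized Bound Proof

#### Concentration

Assume (1) for the first part of the sample. With $B=\lfloor N^{1/3}/L\rfloor$, Appendix A.1 gives $d(J)\lesssim L^2N^{-2/3}$ in every block. It also gives

$$
|\hat\theta_I-v_I|\lesssim LN^{-1/3},\qquad\sum_I\gamma_I\lesssim LN^{-1/3}. \tag{4}
$$

Fix a block $I$. By (1), $\mu(I)|\theta_I-\hat\theta_I|\lesssim\rho(I)$. So, for $A$ large, every top segment $J$ satisfies

$$
s(J)\le\gamma,\qquad s(I\setminus J)\ge-\gamma,\qquad|\hat s(J)-s(J)|\le\gamma. \tag{5}
$$

For large $N$, we also have $\gamma\le1$, and $\gamma$ exceeds any fixed multiple of $\delta$.

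Write $x_c=s(c)$. Since $h\ge L/N$, every cell has $\hat\mu(c)\le2h$ and $\rho(c)\lesssim\delta$. The stopping rule and (1) give

$$
\mu(c)\lesssim h,\qquad|s(J)|\lesssim\delta\ \text{ for every top segment $J$ of a cell}. \tag{6}
$$

For $A_1$ large, they also show that

$$
\text{every cell except the last has }\hat\mu(c)\ge h\text{ or }|x_c|\ge\delta. \tag{7}
$$

We now apply Bernstein's inequality to the second and third parts, each time conditionally on the earlier parts. There are $O(N^2)$ runs in all blocks together. With suitable constants, the total failure probability, including that of (1), is at most $1/N$.

In the second part, $|\tilde s(c)-x_c|\lesssim\sqrt{Lh/N}+L/N\lesssim\delta$ for every cell. So no truncation occurs in Step 2 if $A_2$ is large.

For a run $R$, let $Q(R)=\sum_{c\subset R}x_c^2$. The sum $\sum_{c\subset R}x_c\tilde s(c)$ is an average of independent variables with mean $Q(R)$. By (6), they are bounded by $C\delta$ and have second moment at most $ChQ(R)$. Therefore

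$$\sum_{c\subset R}x_c\tilde s(c)\ge Q(R)-C\delta\sqrt{Q(R)}-C\delta^2\ge\tfrac12Q(R)-C\delta^2 .$$

Substituting the definition of $\varphi$, we obtain

$$
-s((1-\varphi)1_R)\ge-\frac{s(R)}2+\frac{Q(R)}{2A_2\delta}-C\delta,\qquad
s(\varphi1_R)\ge\frac{s(R)}2+\frac{Q(R)}{2A_2\delta}-C\delta. \tag{8}
$$

In the third part, for every run $R$ and for $f=\varphi1_R$ or $f=(1-\varphi)1_R$,

$$
|\bar s(f)-s(f)|+|\bar\mu(f)-\mu(f)|\le\gamma. \tag{9}
$$

The rest of the proof is deterministic.

#### The head and the tail

By (6) and (9), each increment in Step 3 is at most $2\gamma$ in absolute value. So an accepted run has total in $[6\gamma,8\gamma]$. Discarded runs have negative totals, and an unfinished run has total below $6\gamma$. Hence the increments over the whole head sum to at most $8\ell\gamma$. By (8) and (9),

$$-\frac{s(\mathcal H)}2+\frac{Q(\mathcal H)}{2A_2\delta}\lesssim L\gamma .$$

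By (5), $s(\mathcal H)\le\gamma$, so each of the two terms is $O(L\gamma)$. The tail is symmetric, using $s(\mathcal T)\ge-\gamma$. Thus

$$
Q(\mathcal H)+Q(\mathcal T)\lesssim L\gamma\delta,\qquad s(\mathcal H)\ge-CL\gamma,\qquad s(\mathcal T)\le CL\gamma. \tag{10}
$$

Split the cells of $\mathcal H\cup\mathcal T$ according to (7). At most $\hat\mu(I)/h$ of them have $\hat\mu(c)\ge h$, and we apply Cauchy–Schwarz to these. For the cells with $|x_c|\ge\delta$ we use $|x_c|\le x_c^2/\delta$. The last cell contributes $O(\delta)$. This gives

$$
\sum_{c\subset\mathcal H\cup\mathcal T}|x_c|\lesssim\sqrt{\frac{L^2\gamma\,\hat\mu(I)}{N\delta}}+L\gamma. \tag{11}
$$

#### Discrimination

Let $D_Y(u)$ and $D_V(u)$ be the value of $s$ on the top mass $u$ of the block, under the old and new rankings. Both are 1-Lipschitz. Blocks are neither mixed nor reordered, so it suffices to show $D_V\ge D_Y-C\delta$.

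If the head and tail overlap, $D_V$ interpolates $D_Y$ at the cell boundaries, and (6) gives the claim. Assume from now on that they are disjoint.

Define $\mathrm{net}(e)=s(e)-|\mu(e)|$. This functional is concave and superadditive. If $F$ is a fractional prefix of the slot list and $T$ is any weight function on $I$ with values in $[0,1]$, the Lipschitz property gives

$$
D_V(\mu(T))\ge s(F)-|\mu(F)-\mu(T)|=s(T)+\mathrm{net}(F-T). \tag{12}
$$

Let $k$ be a cell boundary that separates two slots or is an end of the block. Let $F_k$ be the sum of the slots before it. Then $F_k-T_k=\sum_ie_i$, where $e_i$ is the contribution of exchange $i$. There are three cases.

- **Inactive.** The boundary precedes $R_i^-$ or follows $R_i^+$. Then $e_i=0$.
- **Complete.** The boundary lies between the two runs. Then $e_i=\alpha_i^+q_i^+-\alpha_i^-q_i^-$.
- **Partial.** The boundary cuts one of the runs. If it cuts $R_i^-$, let $J$ be the part above it. Then $e_i=\omega\alpha_i^+q_i^+-\alpha_i^-q_i^-1_J$ with $\omega=\bar\mu(q_i^-1_J)/\bar\mu(q_i^-)$. If it cuts $R_i^+$, let $J$ be the part below it. Then $e_i=\alpha_i^+q_i^+1_J-\omega\alpha_i^-q_i^-$ with $\omega=\bar\mu(q_i^+1_J)/\bar\mu(q_i^+)$.

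In every case $\bar\mu(e_i)=0$. In the complete case, $\bar s(e_i)\ge6\gamma(\alpha_i^-+\alpha_i^+)$. In the partial case $\bar s(e_i)\ge0$, because the running total of an accepted run is never negative. By (9),

$$\mathrm{net}(e_i)\ge5\lambda_i\gamma\quad\text{(complete)},\qquad\mathrm{net}(e_i)\ge-2\lambda_i\gamma\quad\text{(partial)}.$$

The exchanges are nested. So at most one is partial, and if exchange $i\ge2$ is partial, then exchange $i-1$ is complete. Since $5\lambda_{i-1}\ge2\lambda_i$ and $2\lambda_1\gamma\le1/N\le\delta$, we conclude that

$$
\mathrm{net}(F_k-T_k)\ge-\delta\ \text{ for all such }k,\qquad\mathrm{net}(F_k-T_k)\ge5\gamma\ \text{ if }k_0\le k\le k_1. \tag{13}
$$

Now take a slot with boundaries $k<k'$, and a point $u\in[\mu(T_k),\mu(T_{k'})]$. Let $T$ be the convex combination of $T_k$ and $T_{k'}$ with $\mu(T)=u$. Let $F$ be the same combination of $F_k$ and $F_{k'}$. By concavity, the bounds (13) also hold for $F-T$.

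If the slot corresponds to a single cell, (6) gives $s(T)\ge D_Y(u)-C\delta$. Then (12) gives the claim.

Otherwise the slot pools several cells. The kept indices are the successive record levels from the left up to the first maximum, and from the right up to the last maximum. So every $j$ with $k<j<k'$ has level at most that of $k$ and at most that of $k'$. Each cell in the slot has such a $j$ as an endpoint. By (5) and (6), for the appropriate $j$,

$$D_Y(u)\le s(T_j)+\gamma\le\min\{s(T_k),s(T_{k'})\}+4\gamma\le s(T)+4\gamma .$$

Here $\mathrm{net}(F-T)\ge5\gamma$, so (12) gives $D_V(u)\ge D_Y(u)$. Hence $ROC\_Loss\lesssim\delta$.

#### Calibration

We bound $\sum_f|s(f)|$ over the slots of a block. If the head and tail overlap, they cover the block, and (11) is the required bound. Suppose they are disjoint.

The first two terms of $f_c$ form a multiple of $1_c$ with coefficient in $[0,1]$, so they contribute at most $|x_c|$. The third terms contribute at most $\sum_i(|s(q_i^-)|+|s(q_i^+)|)\le18\ell\gamma$ in total.

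For the slots of Step 5, note that (5) and (10) make the levels at $k_0$ and $k_1$ at least $-CL$. By (5), all levels are at most $2$. The kept levels first strictly increase, then possibly repeat the maximum once, and then strictly decrease. So there are $O(L)$ such slots, and their absolute level differences sum to $O(L)$. By (5), they contribute $O(L\gamma)$.

In both cases, $\sum_f|s(f)|$ is bounded by a constant times the right side of (11). Summing over blocks, and using (4) and Cauchy–Schwarz,

$$
ECE\le\sum_I\sum_f|s(f)|+\max_I|\hat\theta_I-v_I|+\frac1N\lesssim\sqrt{\frac{L^3N^{-1/3}}{N\delta}}+L^2N^{-1/3}\lesssim\frac{L^2}{N^{2/3}\sqrt\delta}.
$$

This proves Theorem 3.2. ∎

### A.3 Lower Bound Proofs

We use the methods of Assouad and Ingster [18]. Expectations include the prior on $P$, the sample and the calibrator's coins. Put $a=4\varepsilon$.

For parts (a) and (b), let $Y$ be uniform. Divide $[0,1]$ into $M$ intervals $J_j$ of width $w=1/M$, and set

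$$
p(y)=p_0(y)+a\sigma_j\ \text{ on }J_j,\qquad p_0(y)=\tfrac14+\tfrac y2, \tag{14}
$$

where the $\sigma_j$ are independent uniform signs. In both parts $a\le1/8$. The joint law of $(Y,U)$ depends on the returned map but not otherwise on $\sigma$.

**Lemma A.2.** *If $Nwa^2\le\xi_1$, then under the prior (14), $\mathbb P(|Y-U|\ge w/8)\ge1/4$.*

*Proof.* For a given map, $ECE\ge\sum_j|\Gamma_j|$, where $\Gamma_j=\mathbb E[(Z-V)1\{U\in J_j\}]$. We can write $\Gamma_j=a\sigma_jt_j+r_j$. Here $t_j=\mathbb P(Y\in J_j,\,U\in J_j)\le w$, and $r_j$ depends only on the map and the other signs.

Fix the other signs. The two laws of the sample for $\sigma_j=\pm1$ have Kullback–Leibler divergence $O(Nwa^2)$. So their total variation distance is at most $1/4$. Integrating $|at_j+r_j|+|-at_j+r_j|\ge2at_j$ against the common part of the two laws gives

$$\mathbb E|\Gamma_j|\ge a\,(\mathbb Et_j-w/4).$$

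Summing over $j$ and using $\mathbb E\,ECE\le a/4$, we get $\sum_j\mathbb Et_j\le1/2$. So $Y$ and $U$ lie in different intervals with probability at least $1/2$. With probability $3/4$, $Y$ is at distance at least $w/8$ from both ends of its interval. Both events occur together with probability at least $1/4$. ∎

We also need a bound on the posterior. Given the sample, the signs are independent. The posterior mean of $\sigma_j$ is $\tanh(\Lambda_j/2)$, where $\Lambda_j$ is the log-likelihood ratio. Given $\sigma$, it is a sum of $N$ independent terms. Each is $O(a)$, is nonzero with probability at most $w$, and has mean $O(wa^2)$. If $Nw\ge L$ and $Nwa^2\le1$, Bernstein's inequality gives

$$
\max_j|\Lambda_j|\lesssim a\sqrt{NwL}\quad\text{with probability at least }1-N^{-2}. \tag{15}
$$

The same argument applies to the modified priors in parts (b) and (d).

#### Part (a)

Take $M=\lceil Na^2/\xi_1\rceil$. Then $w\gtrsim1/(N\varepsilon^2)$, and $a\le w/100$ if $\xi_0$ is small.

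For a given map, let $\zeta^2=\mathbb E(Y-U)^2$. Since $Y$ and $U$ are both uniform, $\mathbb E[p_0(Y)(Y-U)]=\zeta^2/4$. Therefore

$$\int_0^1(G_Y-G_V)=\mathbb E[p(Y)(Y-U)]\ge\frac{\zeta^2}4-a\zeta\ge\frac{\zeta^2}8-2a^2 .$$

Lemma A.2 gives $\mathbb E\zeta^2\ge w^2/256$, so $\Delta\gtrsim w^2$. Since $\pi\in[3/8,5/8]$, we also have $AUC\_Loss\ge\zeta^2/2-9a^2$, whose mean is $\gtrsim w^2$. ∎

#### Part (b)

The idea is to find a threshold at which the calibrator mixes nearby scores. We then hide a jump of $p$ there, inside a window from which the oscillation has been removed.

Let $\tau=(L/N)^{1/3}$ and $M=\lceil N^2a^4\tau/\xi_2\rceil$. In the stated range of $\varepsilon$,

$$Nwa^2=O(L^{-1/3}),\qquad w\le\tau,\qquad Nw\ge L .$$

For a threshold $z$, define

$$e_z(y)=1\{y>z\}-\mathbb P(U>z\mid Y=y),\qquad X_z=\frac1{2w}\int_{|y-z|\le w}|e_z(y)|\,dy\in[0,1].$$

The function $e_z$ integrates to zero, and $(y-z)e_z(y)\ge0$. Also $\int_0^1X_z\,dz=\mathbb E\min(|Y-U|,w)/(2w)$. By Lemma A.2, some fixed $z$ has $\mathbb EX_z\ge1/64$ under (14).

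We change the prior in two steps and bound the effect on the law of the sample. In both steps we condition on the signs that are not changed.

First, set $\sigma_j=0$ on the $O(\tau/w)$ intervals that meet $[z-\tau,z+\tau]$. For these intervals, let $\beta_j=\int_{J_j}a^2/(p_0(1-p_0))\lesssim a^2w$. With $\sigma'$ an independent copy of $\sigma$, the $\chi^2$ divergence of the old law from the new one satisfies

$$1+\chi^2=\mathbb E\Big(1+\sum_j\sigma_j\sigma_j'\beta_j\Big)^N\le\exp\Big(\frac{N^2}2\sum_j\beta_j^2\Big)\le\exp(CN^2a^4w\tau)\le e^{C\xi_2}.$$

Second, add $r\,\mathrm{sign}(y-z)$ to $p$ on $|y-z|\le w$, where $r=\xi_3/\sqrt{Nw}$. This step has Kullback–Leibler divergence $O(\xi_3^2)$.

For small $\xi_2$ and $\xi_3$, the two steps move the law of the sample by at most $1/128$ in total variation. So $\mathbb EX_z\ge1/128$ under the new prior.

Let $p^*$ be the posterior mean of $p$ under the new prior. The loss at $u=1-z$ equals $\int e_z\,(p-p_0(z))$. This is linear in $p$, so

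$$\Delta\ge\mathbb E\int e_z(y)\,\big(p^*(y)-p_0(z)\big)\,dy .$$

On the event (15), every interval that retains its sign has

$$|p^*-p_0|\lesssim a^2\sqrt{NwL}\le\sqrt{\xi_2L/(N\tau)}=\sqrt{\xi_2}\,\tau .$$

On those intervals $|p_0(y)-p_0(z)|\ge\tau/2$. So, for small $\xi_2$, the integrand is nonnegative there. On the remaining intervals $p^*=p$, and the integrand is again nonnegative. For $|y-z|\le w$ it is at least $r|e_z(y)|$. Therefore

$$\Delta\ge\frac{2rw}{128}-2N^{-2}\gtrsim\sqrt{\frac wN}\gtrsim\frac{1}{L^{1/6}N^{4/3}\varepsilon^2}.\qquad∎$$

#### Part (c)

We hide clusters of scores at random scales. Averaging over scales with a martingale is a device also used in [19]. The final reduction to a discrete distribution follows the impossibility arguments of [7].

Fix integers $m,n_1,n_2$. Divide $[0,1]$ into $M=10N$ equal intervals. In the $k$th, independently choose a depth uniformly from $\{0,\dots,n_1-1\}$, and then a uniform dyadic subinterval $E_k$ of that depth. Let $\mu$ give mass $1/M$ to each $E_k$, spread uniformly.

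Let $P_0$ have marginal $\mu$ and $p\equiv1/2$. Let $P_k$ differ from $P_0$ only in that $p=3/4$ on the upper half of $E_k$ and $p=1/4$ on its lower half.

For a map $g$ and an interval $E$, let $t_g(E)$ be the total variation distance between the laws of $V$ when $Y$ is uniform on the upper and on the lower half of $E$. Under $P_k$, the loss at the midpoint of $E_k$ is at least $(1-t_g(E_k))/(8M)$.

Choose $k$ uniformly, and let $\mathcal E$ be the event that no sample point falls in $E_k$. Its probability is at least $0.9$. On $\mathcal E$, the sample has the same law under $P_k$ and $P_0$, and it is independent of $E_k$. So, under $P_0$,

$$\mathbb E[1_{\mathcal E}\,t_g(E_k)]\ge0.9-80N\Delta .$$

Let $\bar t_g(E)$ be the mean of $t_g(E')$, where $E'$ is a uniform dyadic subinterval of $E$ whose relative depth is uniform on $\{0,\dots,n_2-1\}$. For $E=E_k$, the laws of $E'$ and $E_k$ differ by at most $n_2/n_1$ in total variation. Hence

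$$
\mathbb E\,\bar t_g(E_k)\ge0.9-80N\Delta-n_2/n_1. \tag{16}
$$

Next, let $R$ be any measure on $[0,1]$ of total mass at most $m$. Let $b_R(y)$ be the mass of the positive part of $g(y)-R$. We claim that

$$
\bar t_g(E)\le\sqrt{m/n_2}+\mathbb E_{y\sim\mathrm{Unif}(E)}\,b_R(y). \tag{17}
$$

To see this, let $f_y$ be the density of $g(y)\wedge R$ with respect to $R$. Then $0\le f_y\le1$ and $\|f_y\|^2_{L^2(R)}\le1$. The averages of $f_y$ over successive dyadic subintervals of $E$ form a martingale in $L^2(R)$. So the expected squared norms of its increments sum to at most $1$. The increment on $E'$ is, up to sign, half the difference between the averages over the two halves of $E'$. Thus $t_g(E')$ is at most the $L^1(R)$ norm of this increment plus the average of $b_R$ on $E'$. Since $\|\cdot\|_{L^1(R)}\le\sqrt m\,\|\cdot\|_{L^2(R)}$, Cauchy–Schwarz over the $n_2$ depths gives (17).

Now draw $m$ pairs $(y_i,z_i)$ independently from $P_0$, and run the calibrator on the uniform distribution over these pairs. With probability at least $1-N^2/m$, the sampled indices are distinct. Condition on such indices. The sample is then an independent sample from $P_0$.

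Let $R_i=\sum_{j\ne i}g(y_j)$, and let $S_i$ be the set of outputs on which the density of $g(y_i)$ exceeds that of $R_i$. The sets $S_i$ are disjoint, so

$$ECE\ge\sum_i\big|\mathbb E[(Z-V)1\{V\in S_i\}]\big| .$$

Suppose index $i$ was not sampled. Flipping the fair label $z_i$ leaves $g$ and $S_i$ unchanged. It changes the $i$th expectation by at least $b_{R_i}(y_i)/m$. So the $i$th term has mean at least $\mathbb E\,b_{R_i}(y_i)/(2m)$.

Given the clusters, $y_i$ is independent of $(g,R_i)$ and is uniform on a uniformly chosen $E_k$. By (16) and (17),

$$\varepsilon\ge\frac12\Big(1-\frac{N^2}m\Big)\Big(1-\frac Nm\Big)\Big(0.9-80N\Delta-\frac{n_2}{n_1}-\sqrt{\frac m{n_2}}\Big).$$

Let $n_1$, then $n_2$, then $m$ tend to infinity. We obtain $2\varepsilon+80N\Delta\ge0.9$. Since $\varepsilon\le1/4$, this gives $\Delta\ge1/(200N)$. ∎

#### Part (d)

Let $Y$ be uniform on atoms $y_1>\dots>y_M$, where $M=\lceil Na^2L/\xi_4\rceil$ and $w=1/M$. Let $p(y_j)=\frac12+a\sigma_j$ with independent uniform signs. Since $\varepsilon\le L^{-2}$, we have $Nw\ge L$. For small $\xi_4$, (15) shows that with probability at least $1-N^{-2}$, each sign takes each value with posterior probability at least $1/3$. Call such a sample *typical*.

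Suppose the sample is typical and $g$ is strictly increasing on the atoms. Then $ECE=w\sum_j|p(y_j)-g(y_j)|$, whose posterior mean is at least $2a/3$. Since $\mathbb E\,ECE\le a/4$, this case has probability at most $3/8$.

So with probability at least $1/2$, the sample is typical and $g$ is not strictly increasing on the atoms. Let $j$ be the first index for which the $j$th highest level set $S$ of $g$ differs from $\{y_j\}$. The loss at $u=jw$ is

$$\frac{aw}{|S|}\sum_{y_k\in S\setminus\{y_j\}}(\sigma_j-\sigma_k).$$

When $\sigma_j=1$, every term is nonnegative and has posterior mean at least $2/3$. There are at least $|S|/2$ terms, and $\sigma_j=1$ has posterior probability at least $1/3$. Since $ROC\_Loss$ is nonnegative, its posterior mean is at least $aw/9$. Hence $\Delta\ge aw/18\gtrsim1/(N\varepsilon L)$. ∎
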